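\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\Wr}{\operatorname{Wr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{An exact random matrix model for the maximal height of $p$ vicious walkers with a wall}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that the squared maximal height $H_p^2$ of $p$ nonintersecting Brownian excursions ($p$-watermelons with a wall) is distributed, for every $p\ge1$, as the largest eigenvalue of an explicit random matrix. This matrix is a direct sum of $p$ dependent complex Wishart matrices, namely the Gram matrices of the corners of a single array of independent Brownian bridges. The same holds for a reflecting wall. For $p=1$ the result reduces to classical identities of Watson and Chung. We extend the model to excursions on arbitrary strictly nested time intervals. We also deduce that $H_p^2$ is stochastically superadditive in $p$, and that for excursions $\pi^2p/6\le\langle H_p^2\rangle\le 2p$ for all $p$.
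\end{abstract}
\maketitle

{\it Introduction.} Vicious walkers entered statistical physics as models of fibres and domain walls \cite{deGennes,Fisher}, and they are now closely tied to random matrix theory (RMT). The tie is well understood for the positions at a fixed time, which are distributed as eigenvalues or singular values of Gaussian matrices \cite{TW,SMCR}. The maximal height is a different kind of observable, because it depends on the whole trajectory. There is no evident reason for it to be an eigenvalue of a matrix that does not evolve in time.

Consider $p$ Brownian walkers $x_1(\tau)<\dots<x_p(\tau)$, $0<\tau<1$, which start and end at the origin. As in Ref.~\cite{SMCR}, this ``watermelon'' is defined by placing the endpoints at $0<\epsilon_1<\dots<\epsilon_p$, conditioning on the absence of collisions, and letting $\epsilon_i\to0$. The origin may carry an absorbing wall (excursions), a reflecting wall, or no wall. We write $H_p=\max_\tau x_p(\tau)$ and $F_p(M)=\Prob(H_p\le M)$. Schehr, Majumdar, Comtet and Randon-Furling \cite{SMCR} computed $F_p$ for excursions and in the absence of a wall; see also Refs.~\cite{KIK,Feierl}. For excursions, $F_p$ is up to an elementary factor the partition function of Yang--Mills theory on the sphere with gauge group $Sp(2p)$ \cite{FMS}. With either wall, the fluctuations of $H_p$ around $\sqrt{2p}$ converge to the GOE Tracy--Widom law \cite{FMS,Liechty}.

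Without a wall, this appearance of RMT has an exact counterpart at finite $p$. Nguyen and Remenik \cite{NR1} proved that $2H_p$ is then distributed as the largest singular value of a real Gaussian $(p+1)\times p$ matrix. FitzGerald and Warren \cite{FW} generalized this by means of last passage percolation. With a wall, further exact formulas are available \cite{NR2}, but to our knowledge no matrix model for $H_p$ has been given. The norm of a matrix with finitely many Gaussian entries cannot provide one, since $F_p(M)$ now vanishes faster than any power of $M$ at $M=0$ \cite{SMCR}.

A single walker suggests what is needed. If $b,b_1,b_2$ are independent standard Brownian bridges, then
\begin{equation}\label{watson}
\max_\tau b(\tau)^2\ \eqd\ \frac{\pi^2}{4}\int_0^1\big(b_1^2+b_2^2\big)\,d\tau\ \eqd\ \sum_{n\ge1}\frac{E_n}{2n^2},
\end{equation}
where the $E_n$ are independent standard exponential variables. The squared height of one excursion is distributed as the sum of two independent copies of this variable. These identities go back to Watson \cite{Watson} and Chung \cite{Chung}, and they underlie the probabilistic interpretation of Riemann's $\xi$ function \cite{BPY}. Recently O'Connell \cite{OC} conjectured an extension to $p$ walkers in terms of absorption times of a discrete Whittaker process. We do not address that conjecture.

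In this Letter we show that (\ref{watson}) has a matrix version, which gives the missing model. Put $\kappa=2$ for the absorbing wall, $\kappa=1$ for the reflecting wall, and $N=2p-2+\kappa$. Let $B(\tau)$ be a $p\times N$ complex matrix in which the real and imaginary parts of all entries are independent standard Brownian bridges on $[0,1]$. For $1\le k\le p$, let $B_k$ be the corner of $B$ formed by its first $k$ rows and its first $m_k=N+2-2k$ columns. Define the $k\times k$ matrix
\begin{equation}\label{defW}
W_k=\frac{\pi^2}{4}\int_0^1B_k(\tau)B_k(\tau)^\dagger\,d\tau .
\end{equation}

\medskip\noindent{\bf Theorem 1.} {\it For either wall and every $p\ge1$,}
\begin{equation}\label{main}
H_p^2\ \eqd\ \lmax(W_1\oplus\dots\oplus W_p)=\max_{1\le k\le p}\lmax(W_k).
\end{equation}

\medskip
For three excursions, for instance, the corners have sizes $1\times6$, $2\times4$ and $3\times2$. Equation (\ref{main}) can also be read geometrically. Regard $B$ as an operator from $L^2([0,1];\mathbb C^N)$ to $\mathbb C^p$. By Arveson's distance formula \cite{Arveson}, $\max_k\|B_k\|$ is the distance in operator norm from $B$ to the operators whose $p$ corners vanish. Thus $2H_p/\pi$ has the law of the distance from a Gaussian operator to a space of block triangular ones.

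We first compute the law of the right side of (\ref{main}) for general Gaussian arrays, and then prove Theorem 1. Next we derive bounds on the average squared height that hold for all $p$. Finally we treat the two-sided maximum without a wall, walkers that leave and rejoin the wall at different times, and walkers that end away from the wall.

\bigskip
{\it Method.} For a square matrix $Y$, we denote its top left $k\times k$ block by $Y_k$ or $(Y)_k$. Inequalities between Hermitian matrices are in the sense of quadratic forms. Let $\Delta(y)=\prod_{i<j}(y_j-y_i)$. If $Y$ is a $k\times k$ Hermitian matrix with eigenvalues $y_1<\dots<y_k$, and $h=(h_1,\dots,h_k)$ is a list of functions, we put
\begin{equation}\label{bracket}
[h](Y)=c_k\,\frac{\det_{1\le i,j\le k}h_i(y_j)}{\Delta(y)},\qquad c_k=\prod_{j=0}^{k-1}j!\,.
\end{equation}
If $h$ is smooth near $x$, this tends to the Wronskian $\Wr(h)(x)=\det h_i^{(j-1)}(x)$ when all $y_j\to x$. The functions we insert in (\ref{bracket}) are locally bounded and, apart from constants and exponentials, vanish on the negative axis. We write $\hat h(z)=\int_0^\infty e^{-zy}h(y)\,dy$, and
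\[
Q_bh(y)=\int_0^\infty be^{-bs}h(y-s)\,ds,\qquad Ih(y)=\int_0^yh(s)\,ds .
\]
On Laplace transforms, $Q_b$ and $I$ act as multiplication by $(1+z/b)^{-1}$ and $z^{-1}$.

We need two classical facts about interlacing spectra. Their use to transform determinants is in the spirit of Ref.~\cite{Kuijlaars}. First, let $v\in\mathbb C^k$ have density proportional to $e^{-b|v|^2}$. Then the spectrum $\tilde y$ of $Y-vv^\dagger$ has the density \cite{FR}
\[
b^k\,\frac{\Delta(\tilde y)}{\Delta(y)}\,e^{-b\sum_j(y_j-\tilde y_j)}\qquad\text{on}\quad \tilde y_1<y_1<\tilde y_2<\dots<\tilde y_k<y_k .
\]
We multiply by $[h]$ and integrate each $\tilde y_j$ over its interval. Adding to each column of the resulting determinant all the preceding columns gives
\begin{equation}\label{R1}
\big\langle[h](Y-vv^\dagger)\big\rangle=[Q_bh](Y).
\end{equation}
Second, let $U$ be Haar distributed on $U(k)$. Then the spectrum of $(UYU^\dagger)_{k-1}$ has the density $(k-1)!\,\Delta(\tilde y)/\Delta(y)$ on $y_1<\tilde y_1<y_2<\dots<\tilde y_{k-1}<y_k$ \cite{Bary}. For a list $h$ of $k-1$ functions, the same integration produces $\det\big(Ih_i(y_{j+1})-Ih_i(y_j)\big)$. Hence
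\begin{equation}\label{R2}
\big\langle[h]\big((UYU^\dagger)_{k-1}\big)\big\rangle=[1,Ih](Y).
\end{equation}

Now fix integers $\ell_1\ge\dots\ge\ell_p\ge1$ and rates $b_1,\dots,b_{\ell_1}>0$. Let $X$ be a $p\times\ell_1$ complex matrix with independent entries, where $X_{kc}$ has density proportional to $e^{-b_c|X_{kc}|^2}$. Let $X_k$ be its top left $k\times\ell_k$ corner. In this general setting we put $W_k=X_kX_k^\dagger$.

\medskip\noindent{\bf Lemma 1.} {\it Let $Y$ be a $p\times p$ Hermitian matrix with given distinct eigenvalues and Haar distributed eigenvectors, independent of $X$. Then}
\begin{equation}\label{lem1}
\Prob\big(W_k\le Y_k\ \text{ for all } k\big)=[g_1,\dots,g_p](Y),\qquad
\hat g_i(z)=z^{-i}\prod_{c\le\ell_{p+1-i}}\Big(1+\frac z{b_c}\Big)^{-1},
\end{equation}
{\it where the $g_i$ vanish on the negative axis. In particular, $\Prob(\max_k\lmax(W_k)\le x)=\Wr(g)(x)$ for $x>0$.}

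\medskip\noindent{\it Proof.} Put $Z_k=Y_k-W_k$, and let $\mathcal E_k$ be the event that $Z_j\ge0$ for all $j\ge k$. The event $\mathcal E_{p+1}$ is certain, and we want $\Prob(\mathcal E_1)$. We have
\begin{equation}\label{chain}
Z_k=(Z_{k+1})_k-\sum_{\ell_{k+1}<c\le\ell_k}v_cv_c^\dagger ,
\end{equation}
where $v_c$ consists of the first $k$ entries of column $c$. The vectors in this sum are independent of $Z_{k+1},\dots,Z_p$. Moreover, for $U\in U(k)$ and $\tilde U=U\oplus\mathbf 1$, the substitution $(Y,X)\mapsto(\tilde UY\tilde U^\dagger,\tilde UX)$ preserves the joint law. It also preserves $\mathcal E_k$ and sends $Z_k$ to $UZ_kU^\dagger$. So the law of $Z_k$, restricted to $\mathcal E_k$, is unitarily invariant. All these matrices have simple spectrum almost surely, by the two densities above.

Let $\theta$ be the indicator function of $[0,\infty)$. We claim that
\begin{equation}\label{ind}
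\Prob(\mathcal E_1)=\big\langle\mathbf 1_{\mathcal E_{k+1}}\,[h^k](Z_k)\big\rangle,\qquad\text{where}\quad
h^1=(\theta),\quad h^{k+1}=(\theta,IQ^kh^k),\quad Q^k=\prod_{\ell_{k+1}<c\le\ell_k}Q_{b_c}.
\end{equation}
This is clear for $k=1$. Assume it for some $k<p$. By (\ref{chain}) and (\ref{R1}), we may replace $[h^k](Z_k)$ by $[Q^kh^k]((Z_{k+1})_k)$. By unitary invariance and (\ref{R2}), we may replace this in turn by $[1,IQ^kh^k](Z_{k+1})$. Multiplying by the indicator of $Z_{k+1}\ge0$ multiplies each function of the list by $\theta$. This proves (\ref{ind}) for $k+1$.

For $k=p$, one more use of (\ref{R1}), with $\ell_{p+1}=0$, gives $\Prob(\mathcal E_1)=[Q^ph^p](Y)$. The function $\theta$ introduced at step $k$ has been integrated $p-k$ times, and it has been convolved once for each column $c\le\ell_k$. It occupies position $i=p+1-k$ in the list. This proves (\ref{lem1}). The last statement follows by letting all eigenvalues of $Y$ decrease to $x$. \hfill$\square$

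\bigskip
{\it Watermelons with a wall.} Put $a=\kappa-\frac12$, $\mathbb L_2=\{1,2,\dots\}$, $\mathbb L_1=\{\frac12,\frac32,\dots\}$, and
\[
\vartheta(t)=\sum_{n\in\mathbb L_\kappa}n^{2\kappa-2}e^{-\pi^2n^2t/2}.
\]
Below, $\propto$ means equality up to a nonzero constant factor. The known distribution of the height is
\[
F_p(M)\propto M^{-2p(p-1+a)}\sum_{\mathbf n\in\mathbb L_\kappa^p}\ \prod_{i<j}(n_i^2-n_j^2)^2\ \prod_in_i^{2\kappa-2}e^{-\pi^2n_i^2/2M^2}.
\]
See Refs.~\cite{SMCR,KIK} for $\kappa=2$, and Eqs.~(1.15) and (1.18) of Ref.~\cite{Liechty} for both walls. By the Cauchy--Binet formula,
\begin{equation}\label{hankel}
F_p(M)\propto M^{-2p(p-1+a)}\det_{1\le i,j\le p}\vartheta^{(i+j-2)}(M^{-2}).
\end{equation}
The main step is to view this Hankel determinant as a Wronskian in the variable $x=M^2$. Define
\begin{equation}\label{deff}
f_i(x)=x^{-a}\,\vartheta^{(i-1)}(1/x),\qquad x>0 .
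\end{equation}
Multiplying $p$ functions by a common factor multiplies their Wronskian by the $p$th power of that factor. A change of variable $t=t(x)$ multiplies it by $t'(x)^{p(p-1)/2}$. Thus (\ref{hankel}) reads
\begin{equation}\label{FWr}
F_p(\sqrt x)\propto\Wr(f_1,\dots,f_p)(x).
\end{equation}

\medskip\noindent{\it Proof of Theorem 1.} We expand each bridge in the basis $\sqrt2\sin\pi n\tau$. Each column of $B$ then contributes $\sum_{n\ge1}v_nv_n^\dagger$ to (\ref{defW}), where the $v_n$ are independent with densities proportional to $e^{-2n^2|v_n|^2}$. If we keep only the modes $n\le L$, we are in the setting of Lemma 1, with $\ell_k=Lm_k$. The columns of $X$ come in blocks of length $L$, and the rates in each block are $2n^2$, $1\le n\le L$.

As $L\to\infty$, the truncated matrices increase to the $W_k$, so the events in (\ref{lem1}) decrease to the corresponding event for (\ref{defW}). The right side of (\ref{lem1}) also converges. Indeed $g_i(y)=\langle\theta(y-S)(y-S)^{i-1}\rangle/(i-1)!$, where $S$ is a sum of independent exponential variables that increases to a finite limit with a continuous law. Put $w=\pi\sqrt{z/2}$. We have $\prod_{n\ge1}(1+z/2n^2)=\sinh w/w$ and $m_{p+1-i}=\kappa+2i-2$. Therefore (\ref{lem1}) holds for the matrices (\ref{defW}), with
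\begin{equation}\label{ghat}
\hat g_i(z)=z^{-i}\Big(\frac w{\sinh w}\Big)^{\kappa+2i-2}\ \propto\ \frac{w^{\kappa-2}}{(\sinh w)^{\kappa+2i-2}} .
\end{equation}

We compare this with the Laplace transforms of the $f_i$. For both values of $\kappa$,
\begin{equation}\label{levy}
\int_0^\infty e^{-zx}\,x^{-a}e^{-\pi^2n^2/2x}\,dx\ \propto\ w^{\kappa-2}\,n^{1-\kappa}e^{-2nw},
\end{equation}
with a constant independent of $n$ and $z$. Also $\sum_{n\in\mathbb L_\kappa}n^{\kappa-1}e^{-2nw}=(2\sinh w)^{-\kappa}$. Summing term by term gives
\begin{equation}\label{fhat}
\hat f_i(z)\ \propto\ w^{\kappa-2}\,\frac{d^{2i-2}}{dw^{2i-2}}(\sinh w)^{-\kappa}.
\end{equation}
We now use the elementary recursion, familiar from the study of the laws in (\ref{watson}) \cite{BPY,PY},
\[
\frac{d^2}{dw^2}(\sinh w)^{-m}=m^2(\sinh w)^{-m}+m(m+1)(\sinh w)^{-m-2}.
\]
It shows that $\hat f_i$ is a linear combination of $\hat g_1,\dots,\hat g_i$ in which $\hat g_i$ has a nonzero coefficient. By uniqueness of Laplace transforms, $(f_i)$ and $(g_i)$ are related on $(0,\infty)$ by an invertible constant triangular matrix. In particular the $g_i$ are smooth there. We conclude that, for $Y$ as in Lemma 1 with positive eigenvalues,
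\begin{equation}\label{star}
\Prob\big(W_k\le Y_k\ \text{ for all }k\big)=C_{p,\kappa}\,[f_1,\dots,f_p](Y),
\end{equation}
where $C_{p,\kappa}\ne0$ does not depend on $Y$. Let the eigenvalues of $Y$ decrease to $x$. By (\ref{FWr}), we get $\Prob(\max_k\lmax(W_k)\le x)\propto F_p(\sqrt x)$. Both sides tend to $1$ as $x\to\infty$, so they are equal. \hfill$\square$

\medskip
We turn to the average height. For excursions, Ref.~\cite{SMCR} distinguishes the large $p$ behavior $H_p\approx\sqrt{2p}$ from an approximation $H_p\approx\pi\sqrt{p/6}$ at moderate $p$, which accounts for the simulations of Ref.~\cite{BM}. In the matrix model the second value has a simple origin: the smallest block $W_1$ is a scalar with mean exactly $\pi^2p/6$. The next theorem turns the two values into bounds. To treat both walls together, we write $K_N$ for $H_p^2$. Thus $K_{2p}$ refers to $p$ excursions, and $K_{2p-1}$ to $p$ reflected walkers.

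\medskip\noindent{\bf Theorem 2.} {\it For all $N,N'\ge1$, the variable $K_{N+N'}$ stochastically dominates the sum of independent copies of $K_N$ and $K_{N'}$. Moreover,}
\begin{equation}\label{bounds}
\frac{\pi^2}{12}N\le\langle K_N\rangle\le N .
\end{equation}

\medskip
For $N=N'=1$ the domination is an equality, which is Chung's identity. The proof passes through last passage percolation. Correspondences between Wishart matrices and passage times are well known \cite{FR,BP,DW}. We prove the version that we need, using determinants of the kind that appear in Refs.~\cite{Joh,FW}.

\medskip\noindent{\bf Lemma 2.} {\it In the setting of Lemma 1, give each cell $(k,c)$ with $c\le\ell_k$ an independent exponential weight $\omega_{kc}$ of rate $b_c$. Put
\[
G(k,c)=\omega_{kc}+\max\{G(k-1,c),\,G(k,c-1)\},
\]
with $G=0$ when $k=0$ or $c=0$. Then $\max_kG(k,\ell_k)\eqd\max_k\lmax(W_k)$.}

\medskip\noindent{\it Proof.} Fix $x>0$. We sweep the columns from left to right and follow the variables $y_j=x-G(j,c)$. A column with $k$ cells, rate $b$ and weights $\omega_j$ changes $y_1\ge\dots\ge y_k$ into
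\[
\tilde y_j=\min(y_j,\tilde y_{j-1})-\omega_j,\qquad \tilde y_0=+\infty .
\]
For a smooth $h:\mathbb R\to\mathbb R^k$ that vanishes near $-\infty$, consider the determinant
\[
D_h(y)=h(y_k)\wedge h'(y_{k-1})\wedge\dots\wedge h^{(k-1)}(y_1).
\]

We first show that $\langle D_h(\tilde y)\rangle=D_u(y)$, where $u=Q_bh$. Put
\[
\Omega_r(\eta)=\bigwedge_{i=0}^{r-1}u^{(i)}\big(\min(y_{k-i},\eta)\big),\qquad\Omega_0=1 .
\]
For almost every $\eta$ we have $\Omega_r'(\eta)\wedge u^{(r)}(\eta)=0$. Indeed, factor $i$ varies only when $\eta<y_{k-i}$, and then its derivative $u^{(i+1)}(\eta)$ equals the next factor of this product. Since $bh=bu+u'$, it follows that
\[
\big(e^{b\eta}\,\Omega_r\wedge u^{(r)}\big)'=be^{b\eta}\,\Omega_r\wedge h^{(r)} .
\]
Integrate this from $-\infty$ to $\min(y_{k-r},\tilde y_{k-r-1})$. The result says that the average of $(\Omega_r\wedge h^{(r)})(\tilde y_{k-r})$ over $\omega_{k-r}$ equals $\Omega_{r+1}(\tilde y_{k-r-1})$. Applying this for $r=0,\dots,k-1$ gives $\langle D_h(\tilde y)\rangle=\Omega_k(+\infty)=D_u(y)$. This is the analogue of (\ref{R1}).

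Next we find the analogue of (\ref{R2}). Fix $\delta>0$. Let $\chi_k$ be a smooth nondecreasing function that equals $0$ on $(-\infty,-k\delta]$ and $1$ on $[-(k-1)\delta,\infty)$. Suppose that $h$ has $k-1$ components and vanishes on $(-\infty,-(k-1)\delta]$, and put $h^+=(\chi_k,\int_{-\infty}^y h)$. Then
\[
D_{h^+}(y_1,\dots,y_k)=\chi_k(y_k)\,D_h(y_1,\dots,y_{k-1}).
\]
To see this, suppose first that $y_{k-1}\ge-(k-1)\delta$. Then the first row of the determinant on the left is $(\chi_k(y_k),0,\dots,0)$, and the identity follows. Otherwise its first two columns are both multiples of $(1,0,\dots,0)$, while $h(y_{k-1})=0$, so both sides vanish.

These two rules give the recursion (\ref{ind}), with $\chi_k$ in place of $\theta$ at step $k$. Initially all $y_j$ equal $x$, and there $D_h$ is the Wronskian. Hence
\[
\Big\langle\prod_k\chi_k\big(x-G(k,\ell_k)\big)\Big\rangle=\Wr(g_1*\chi_p',\dots,g_p*\chi_1')(x).
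\]
The $g_i$ are smooth near $x$. Letting $\delta\to0$ gives $\Prob(\max_kG(k,\ell_k)\le x)=\Wr(g)(x)$, and we conclude by Lemma 1. \hfill$\square$

\medskip\noindent{\it Proof of Theorem 2.} Keep the modes $n\le L$, and call the resulting variable $K_N^L$. By Lemma 2, $K^L_N$ is distributed as the largest weight of a directed path that starts at $(1,1)$ and stops at the end of a row. The path lies in a staircase whose row $k$ has $N+2-2k$ blocks of $L$ cells.

Embed this staircase in the one for $N+N'$, and let its optimal path stop in row $k$. Place a translate of the staircase for $N'$ so that its first cell is the next cell of row $k$. The translate is disjoint from the staircase for $N$, and it is shifted by a whole number of blocks. So, given the weights in the staircase for $N$, its weights have their original law. Row $k'$ of the translate lies in row $k+k'-1$ and ends with block
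\[
(N+2-2k)+(N'+2-2k')=N+N'+2-2(k+k'-1).
\]
This is the end of that row in the large staircase. Concatenating the two optimal paths proves the domination for $K^L$, and it persists as $L\to\infty$.

The lower bound in (\ref{bounds}) is $\langle W_1\rangle=N\sum_n1/2n^2$. For the upper bound, note that $K_{nN}/n$ dominates the empirical mean of $n$ independent copies of $K_N$. This mean converges to $\langle K_N\rangle$ as $n\to\infty$. On the other hand, Theorem 1.1 of Ref.~\cite{Liechty} implies that $H_p/\sqrt{2p}\to1$ in probability for both walls. Hence $K_{nN}/n\to N$, and $\langle K_N\rangle\le N$. \hfill$\square$

\bigskip
{\it Watermelons without wall.} The known result for the one-sided maximum fits into the same scheme. Without a wall, $H_p^2$ is distributed as the passage time of Lemma 2 with $\ell_k=p+1-k$ and all rates equal to $2$ \cite{NR1,FW}. By that lemma, it is again of the form (\ref{main}), with scalar Gaussian entries in place of bridges.

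The two-sided maximum $\widehat H_p=\max_{j,\tau}|x_j(\tau)|$ involves both of our matrix models. This is a version, for whole trajectories, of the splitting of the GUE singular values into two independent sets \cite{ELC}.

\medskip\noindent{\bf Theorem 3.} {\it For a $p$-watermelon without wall, $\widehat H_p^2\eqd\max(K_{p-1},K_p)$, where the two variables are independent and $K_0=0$. Hence $\widehat H_p^2$ is distributed as the largest eigenvalue of the direct sum of two independent matrices (\ref{main}), with $N=p-1$ and $N=p$.}

\medskip\noindent{\it Proof.} Let $q(x,y)$ be the heat kernel at time $1$ on $[-M,M]$ with absorbing ends. The Karlin--McGregor formula \cite{KM} and the limit $\epsilon_i\to0$ give
\[
\Prob(\widehat H_p\le M)\propto\det_{0\le i,j<p}\partial_x^i\partial_y^jq(0,0).
\]
The normalized eigenfunctions are $M^{-1/2}\cos(\pi nx/M)$ for $n\in\mathbb L_1$, and $M^{-1/2}\sin(\pi nx/M)$ for $n\in\mathbb L_2$. So the entries with $i+j$ odd vanish, and the determinant factorizes. The even block is proportional to (\ref{hankel}) for $\lceil p/2\rceil$ walkers and $\kappa=1$. The odd block is proportional to (\ref{hankel}) for $\lfloor p/2\rfloor$ walkers and $\kappa=2$. The corresponding values of $N$ are $p-1$ and $p$, in some order. Letting $M\to\infty$ fixes the constant. \hfill$\square$

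\bigskip
{\it Extension of the method.} So far we have used (\ref{star}) only for $Y$ proportional to the identity. The general case describes walkers with different lifetimes. Fix $0<s_1<\dots<s_p$ and $0<r_1<\dots<r_p$. Let walker $j$ be a Brownian excursion ($\kappa=2$), or the modulus of a Brownian bridge ($\kappa=1$), on the time interval $[-s_j,r_j]$. Take the walkers independent, and condition them never to meet. This event has positive probability, so no cut-off is needed in the definition. Let $H$ be the maximal height of the outermost walker.

Put $S=\operatorname{diag}(s_j)$, $R=\operatorname{diag}(r_j)$, and
\begin{equation}\label{defT}
T=USU^\dagger+VRV^\dagger .
\end{equation}
Here the pair $(U,V)$ is independent of $B$. Its density with respect to the Haar measure on $U(p)\times U(p)$ is proportional to $(\det T)^{-(p-1+a)}$.

\medskip\noindent{\bf Theorem 4.} {\it For either wall and all such $s_j,r_j$, with $W_k$ given by (\ref{defW}),}
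\begin{equation}\label{nested}
H^2\ \eqd\ \max_{1\le k\le p}\lmax\Big(\big((T^{-1})_k\big)^{-1}\,W_k\Big).
\end{equation}

\medskip\noindent{\it Proof.} Let $q_t(x,y)$ be the heat kernel on $[0,M]$, with the given wall at $0$ and absorption at $M$. Put $e_t(x)=\lim_{\epsilon\to0}\epsilon^{1-\kappa}q_t(\epsilon,x)$, the weight of a walker that left the wall a time $t$ earlier. The eigenfunction expansion gives $\int e_t(x)q_{t'}(x,y)\,dx=e_{t+t'}(y)$ and
\[
\int_0^Me_t(x)e_{t'}(x)\,dx=\rho(t+t'),\qquad\rho(t)\propto M^{-2a}\,\vartheta(t/M^2),
\]
with a constant independent of $M$.

At each time $\tau\le0$, the walkers already present have the weight $\det e_{\tau+s_i}(x_l)$ on ordered configurations. This follows by induction over the departure times. Insert the new walker at height $\epsilon$, below the others, and apply the Karlin--McGregor formula up to the next departure. After division by $\epsilon^{\kappa-1}$, the row of the new walker tends to $e_t$. Integration over the positions of the older walkers, by the Cauchy--Binet formula, advances each of the other rows by the elapsed time. Treating $\tau\ge0$ by time reversal and gluing at $\tau=0$, we obtain
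\begin{equation}\label{KMnested}
\Prob(H\le M)\propto\det_{1\le i,j\le p}\rho(s_i+r_j),
\end{equation}
again with a constant independent of $M$.

Write $\rho(t)=\sum_n\gamma_ne^{-\lambda_nt}$, where $\gamma_n>0$. For distinct $\lambda=(\lambda_{n_1},\dots,\lambda_{n_p})$, the Harish-Chandra--Itzykson--Zuber formula \cite{IZ} states that
\[
\varphi_\lambda(A):=\int dU\,e^{-\tr(\operatorname{diag}(\lambda)UAU^\dagger)}=\frac{[e^{-\lambda_{n_1}y},\dots,e^{-\lambda_{n_p}y}](A)}{\Delta(-\lambda)} .
\]
The integral form shows that $\varphi_\lambda(S)\varphi_\lambda(R)=\langle\varphi_\lambda(T)\rangle_0$, where $\langle\cdot\rangle_0$ is the unweighted Haar average in (\ref{defT}). Using the Cauchy--Binet formula twice, we find
\[
\frac{c_p^2\det\rho(s_i+r_j)}{\Delta(s)\Delta(r)}
=\sum_{n_1<\dots<n_p}\Big(\prod_i\gamma_{n_i}\Big)\Delta(-\lambda)^2\,\langle\varphi_\lambda(T)\rangle_0
=\big\langle[\rho,\rho',\dots,\rho^{(p-1)}](T)\big\rangle_0 .
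\]
All terms of the sum are positive, which justifies exchanging it with the average.

Let $t_j$ be the eigenvalues of $T$, and put $y_j=M^2/t_j$. By (\ref{deff}),
\[
\rho^{(i-1)}(t_j)\propto t_j^{-a}M^{-2(i-1)}f_i(y_j),\qquad
\Delta(y)=\pm M^{p(p-1)}\,\frac{\Delta(t)}{(\det T)^{p-1}} .
\]
The powers of $M$ cancel, and (\ref{KMnested}) becomes
\[
\Prob(H\le M)\propto\big\langle(\det T)^{-(p-1+a)}\,[f_1,\dots,f_p](M^2T^{-1})\big\rangle_0 .
\]
The weighted law of $T$ is unitarily invariant. So we may apply (\ref{star}) with $Y=M^2T^{-1}$, conditionally on the spectrum of $T$, which is almost surely simple. It follows that $\Prob(H\le M)$ is proportional to the probability that $W_k\le M^2(T^{-1})_k$ for all $k$. Letting $M\to\infty$ shows that the constant is $1$. This is (\ref{nested}). \hfill$\square$

\medskip
A second extension lets the walkers end away from the absorbing wall. It is an analogue, with a wall, of the result of Ref.~\cite{FW} for unequal drifts. Fix $0<\mu_1<\dots<\mu_p<1$. Let $X$ have rows $1\le k\le p$ and columns $(j,n)$, with $1\le j\le p$ and $n\in\mathbb Z\setminus\{0\}$. Its entries are independent, centered, rotation invariant complex Gaussian variables with
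\[
\big\langle|X_{k,(j,n)}|^2\big\rangle=\frac2{(2n+\mu_j)^2-\mu_k^2}.
\]
Let $X_k$ consist of the first $k$ rows and of the columns with $j\ge k$.

\medskip\noindent{\bf Theorem 5.} {\it Let $M>0$. Suppose that $p$ nonintersecting walkers leave an absorbing wall at time $0$ and end at $\mu_1M,\dots,\mu_pM$ at time $1$. Then the probability that they stay below $M$ equals $\Prob(\max_k\|X_k\|\le M)$.}

\medskip
The endpoints scale with $M$ here, so this is an identity between probabilities for each $M$. It does not identify the law of the height at fixed endpoints.

\medskip\noindent{\it Proof.} Put $x=M^2$, $\alpha_j=\mu_j^2/2$ and $b_{j,n}=(2n+\mu_j)^2/2$. By the method of images,
\[
q_1(\epsilon,\mu_jM)=\sqrt{2/\pi}\;e^{-\epsilon^2/2}\sum_{n\in\mathbb Z}\sinh\big(\epsilon M(2n+\mu_j)\big)\,e^{-xb_{j,n}} .
\]
Removing the barrier at $M$ leaves only the term $n=0$. As $\epsilon_i\to0$, the ratio of the two Karlin--McGregor determinants tends to
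\begin{equation}\label{drift}
\frac{\det\big(\sum_n(2n+\mu_j)^{2i-1}e^{-xb_{j,n}}\big)}{\det\big(\mu_j^{2i-1}e^{-x\alpha_j}\big)}
\ \propto\ e^{x\sum_j\alpha_j}\,\Wr(u_1,\dots,u_p)(x),
\end{equation}
where $u_j(x)=\sum_n(2n+\mu_j)e^{-xb_{j,n}}$. Poisson summation gives $u_j(x)\propto x^{-3/2}\sum_{n\ge1}n\sin(\pi n\mu_j)e^{-\pi^2n^2/2x}$. By (\ref{levy}) and the Hadamard product formula,
\begin{equation}\label{uhat}
\hat u_j(z)\ \propto\ \frac1{\cosh2w-\cos\pi\mu_j}\ \propto\ \frac1{z+\alpha_j}\prod_{n\ne0}\Big(1+\frac z{b_{j,n}}\Big)^{-1}.
\end{equation}

Now repeat the proof of Lemma 1 with column rates $b_{j,n}$, the columns being ordered by decreasing $j$, and with the extra weight $\prod_ke^{-\alpha_k(Z_k)_{kk}}$. The $k$th factor is invariant under $U(k-1)$ and equals $e^{-\alpha_k(\tr Z_k-\tr(Z_k)_{k-1})}$. So the only change in (\ref{ind}) occurs at step $k$: the function $\theta$ becomes $e^{-\alpha_ky}\theta(y)$, and $I$ becomes convolution with this function. The passage to infinitely many columns is the same as before. We obtain (\ref{lem1}) for the weighted average, with $\hat g_i\propto\prod_{j>p-i}\hat u_j$. By (\ref{uhat}) and partial fractions in the variable $\cosh2w$, the $g_i$ and the $u_j$ span the same space.

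Let the eigenvalues of $Y$ decrease to $x$, so that $(Z_k)_{kk}\to x-(W_k)_{kk}$. This gives
\[
\Big\langle\prod_k\mathbf 1_{W_k\le x}\;e^{\alpha_k(W_k)_{kk}}\Big\rangle\ \propto\ e^{x\sum_j\alpha_j}\,\Wr(u_1,\dots,u_p)(x).
\]
The exponential weight changes the rate of the entry $(k,(j,n))$, for $j\ge k$, to $b_{j,n}-\alpha_k>0$. Its total mass $\prod(1-\alpha_k/b_{j,n})^{-1}$ is finite. Hence the left side is proportional to $\Prob(\max_k\|X_k\|^2\le x)$, for the matrix $X$ of the theorem. Both this probability and the left side of (\ref{drift}) tend to $1$ as $x\to\infty$, so they are equal. \hfill$\square$

\bigskip
{\it Conclusion.} We have shown that the squared maximal height of a watermelon with an absorbing or a reflecting wall is distributed, at every finite $p$, as the largest eigenvalue of the matrix (\ref{main}). Through Ref.~\cite{FMS}, the normalized Yang--Mills partition function for $Sp(2p)$ on the sphere is therefore the distribution function of a largest eigenvalue at finite rank, and not only in the double scaling limit. The same Wishart matrices describe walkers on strictly nested time intervals, through (\ref{nested}), and they yield the bounds (\ref{bounds}). All of these are statements about laws. We do not know a transformation of the walkers that produces the array $B$. Such a construction might also relate the time of the maximum to the index $k$ of the dominant corner.

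\end{document}
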